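## APPROXIMATION OF NESTED KINKS IN THE MAXIMUM NORM: AN ASYMPTOTICALLY SHARP ERROR BOUND

Claude

*Autonomous unpublished manuscript*

The error bound $L/c$ of Bertsekas' approximation method is extended from simple kinks to all functions of $m$ arguments, convex or not, that are nonexpansive in the maximum norm. With approximations whose gradients are $c$-Lipschitz for that norm, and with exact minimization, the error is at most $2L\ln(2m)/c$. As $m\to\infty$, no approximation chosen in advance of the problem data can lower the coefficient 2. Sharper bounds are given for nested maxima and minima. They are asymptotically exact for order statistics and for expressions without repeated variables, and asymptotically within a factor of two of the best possible for every such expression.

### 1. Introduction

A common way to minimize a nondifferentiable function is to replace its nondifferentiable terms by smooth ones. The basic guarantee is due to Bertsekas [5, Proposition 2.1]. If these terms are simple kinks $\max\{0,f_i(x)\}$, none inside another, and each is replaced by a suitable function of curvature at most $c$, then the value lost is at most $L/c$. Nested kinks can be treated by repeated substitution, but the errors may then add up. For a maximum of $m$ terms, the substitution in [5] with zero multipliers errs by as much as $(m-1)/2c$.

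Convex terms are now fairly well understood. The logarithm of a sum of exponentials approximates the maximum within $(\ln m)/c$ [4, 20]. This order is necessary [12], and the strongest earlier lower bound known to us is about $0.8145(\ln m)/c$ [21]. In the Euclidean norm, the best convex approximations of sublinear functions are described in [22].

Less is known about nested terms. Term-by-term approximation has been studied for convex dynamic programs [18], for min–max–min problems [23], and for general networks of kinks [14], where the curvature bound is exponential in the size of the network. For general Lipschitz functions, convolution [9] and the Lasry–Lions regularization [17] give bounds that grow like a power of $m$ in the maximum norm. Closest to our general result are the extensions of [17] to super-reflexive spaces [6], [13], [19, Theorem 3.8]. Applied to $\ell_p$ with $p$ near $\ln m$, they point to the order $\ln m$, and we claim no novelty for that order. Our purpose is to find the sharp leading constant, to attain it by an explicit formula, and to estimate the best accuracy for each individual nest of maxima and minima.

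The problems treated here are
$$\text{minimize}\quad G(x)=g[x,F_1(f(x)),\dots,F_d(f(x))],\qquad\text{subject to}\quad x\in Q\subset\mathbf R^n.\tag{1}$$
The set $Q$ is nonempty, and $g:\mathbf R^{n+d}\to\mathbf R$ and $f:\mathbf R^n\to\mathbf R^m$ are continuously differentiable. Each $F_j:\mathbf R^m\to\mathbf R$ is *nonexpansive*, that is,
$$|F_j(z)-F_j(w)|\le\|z-w\|,$$
where $\|\cdot\|$ is the maximum norm. A globally Lipschitz term can be put in this form by absorbing its Lipschitz constant into $g$, however many kinks it contains and however they are nested.

We call a differentiable function $H$ *$c$-smooth* if
$$\|\nabla H(z)-\nabla H(w)\|_1\le c\|z-w\|\quad\text{for all }z,w.\tag{2}$$
This is the measure used in [4, 20, 21]. If $H$ is also nonexpansive, and the $f_i$ are $K$-Lipschitz with $K'$-Lipschitz gradients, then the gradient of $H(f(x))$ is $(K'+cK^2)$-Lipschitz, whatever the value of $m$.

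Our main approximations come from a projection problem. For a closed convex set $U$ of nonnegative vectors, put
$$\Phi_U(y)=-\ln\ \min_{u\in U}\sum_i e^{-y_i}u_i^2 .\tag{3}$$
When $U$ is generated by the paths of a network, the minimum is Duffin's extremal length [10]. The duality behind our upper bounds is that of blocking families [2, 11]. We show that $\Phi_U$ is always 1-smooth, and that $U$ can be fitted to any nonexpansive function.

To state the results, write $\operatorname{osc}=\sup-\inf$ and
$$\kappa(F)=\inf\{\operatorname{osc}(H-F):\ H\text{ is 1-smooth}\}.\tag{4}$$
The oscillation is exactly the worst-case loss in (1) when $g(x,t)=g_0(x)+t$. We prove that
$$\sup\{\kappa(F):\ F\text{ nonexpansive on }\mathbf R^m\}=2\ln m+O(\ln\ln m).\tag{5}$$
The median is asymptotically extremal, so it costs twice as much as the maximum. For every nest of maxima and minima in which each of $N$ variables occurs once, we obtain $\kappa(F)=\ln N-O(\ln\ln N)$, regardless of the pattern of nesting. For an arbitrary nest, we determine $\kappa(F)$ up to a factor of two and lower order terms.

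As in [5], the approximate problems are assumed to be solved globally. The lower bounds concern approximations fixed before $g$ and $f$ are given, and they are informative only when $m$ is large. The approximation of a general nonexpansive function need not be cheap to evaluate, although several of the special ones are.

Section 2 contains the general error bound, and Section 3 refines it for nested maxima and minima. The lower bounds are proved in Section 4. Section 5 discusses evaluation of the approximations.

### 2. Some approximation and convergence results

We begin with the smoothness of (3).

**Lemma 2.1.** *Let $U$ be a nonempty closed convex subset of the nonnegative orthant of $\mathbf R^D$, with $0\notin U$. Then $\Phi_U$ is 1-smooth. Its gradient at $y$ is the probability vector proportional to $(e^{-y_i}u_i^2)_i$, where $u$ attains the minimum in (3).*

**Proof.** The minimum is positive and is attained at a unique point. Let $u,u'$ be the minimizers and $R,R'$ the minimal values at $y$ and $y'=y+h$. The vectors with coordinates
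$$a_i=e^{-y_i/2}u_i/\sqrt R,\qquad a_i'=e^{-y_i'/2}u_i'/\sqrt{R'}$$
are nonnegative and have Euclidean length one. Optimality of $u$ gives $\sum_i e^{-y_i}u_i(u_i'-u_i)\ge0$. This inequality and its counterpart for $u'$ read
$$\sum_i a_ia_i'e^{h_i/2}\ge\sqrt{R/R'},\qquad \sum_i a_ia_i'e^{-h_i/2}\ge\sqrt{R'/R}.\tag{6}$$
Applying the Cauchy–Schwarz inequality to each, we obtain
$$-\ln\sum_i a_i^2e^{-h_i}\ \le\ \Phi_U(y+h)-\Phi_U(y)\ \le\ \ln\sum_i a_i^2e^{h_i}.$$
Both bounds equal $\sum_i a_i^2h_i+O(\|h\|^2)$, so $\Phi_U$ is differentiable with gradient $(a_i^2)_i$.

The right-hand sides in (6) add up to at least 2. Hence $\langle a,a'\rangle\cosh(\|h\|/2)\ge1$, and
$$\sum_i|a_i^2-a_i'^2|\le\|a-a'\|_2\,\|a+a'\|_2=2\sqrt{1-\langle a,a'\rangle^2}\le2\tanh(\|h\|/2)\le\|h\|.\qquad\square$$

Given a nonexpansive $F$ and $c>0$, associate with each $w\in\mathbf R^m$ the vector
$$u(w)=e^{-cF(w)/2}\,\big(e^{cw_1/2},\dots,e^{cw_m/2},e^{-cw_1/2},\dots,e^{-cw_m/2}\big).$$
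Let $U\subset\mathbf R^{2m}$ be the closed convex hull of these vectors, and define
$$H(z)=\Phi_U(cz,-cz)/c.\tag{7}$$

**Proposition 2.2.** *If $F$ is nonexpansive on $\mathbf R^m$, then the function (7) is nonexpansive and $c$-smooth, and*
$$|H(z)-F(z)|\le\ln(2m)/c\quad\text{for all }z.\tag{8}$$

**Proof.** Fix $z$, put $y=(cz,-cz)$, and let $R$ be the minimum in (3). The choice $u=u(z)$ gives $R\le2m\,e^{-cF(z)}$. For every $w$, keeping only the largest term of the sum, we have
$$\sum_{i=1}^{2m}e^{-y_i/2}u_i(w)\ \ge\ e^{c(\|w-z\|-F(w))/2}\ \ge\ e^{-cF(z)/2}.$$
The inequality between the outer members is linear in $u$, so it holds throughout $U$. Thus $0\notin U$, and the Cauchy–Schwarz inequality gives $R\ge e^{-cF(z)}/(2m)$. The two bounds on $R$ prove (8).

The remaining assertions follow from Lemma 2.1, since $\partial_iH(z)=\partial_i\Phi_U(y)-\partial_{m+i}\Phi_U(y)$. $\square$

Now let $c_k\ge c_0>0$. Let $G_k$ be obtained from $G$ by replacing each $F_j$ by its approximation (7) with $c=c_k$, and suppose that $x_k$ minimizes $G_k$ over $Q$. Put $G^*=\inf_QG$ and
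$$L_j=\sup_{(x,t)\in M}\Big|\frac{\partial g}{\partial t_j}(x,t)\Big|,\qquad L=\sum_{j=1}^dL_j,$$
$$M=\{(x,t):\ x\in Q,\ |t_j-F_j(f(x))|\le\ln(2m)/c_0,\ j=1,\dots,d\}.$$

**Proposition 2.3.** *If the $F_j$ are nonexpansive and $L$ is finite, then*
$$0\le G(x_k)-G^*\le 2L\ln(2m)/c_k,\qquad k=0,1,\dots\tag{9}$$

**Proof.** By (8) and the mean value theorem, $|G_k-G|\le\varepsilon$ on $Q$, where $\varepsilon=L\ln(2m)/c_k$. Hence for every $x\in Q$,
$$G(x_k)\le G_k(x_k)+\varepsilon\le G_k(x)+\varepsilon\le G(x)+2\varepsilon.\qquad\square$$

**Corollary 2.4.** *If $Q$ is closed and $c_k\to\infty$, then every limit point of $\{x_k\}$ solves (1), whether or not $L$ is finite.*

**Proof.** Along a subsequence with $x_k\to\bar x$, (8) and continuity give $G_k(x_k)\to G(\bar x)$ and $G_k(x)\to G(x)$ for each $x\in Q$. Pass to the limit in $G_k(x_k)\le G_k(x)$. $\square$

The passage from a uniform approximation to (9) is that of [5]. The gain lies in (8), which involves neither the number of kinks nor their depth.

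### 3. Nested maxima and minima

A *max–min expression* is a function built from the variables $z_1,\dots,z_m$ by finitely many operations $\max$ and $\min$. Such a function is nonexpansive and positively homogeneous. Constants can be introduced in (1) by taking some $f_i$ constant.

Let $1_S$ be the indicator vector of $S\subset\{1,\dots,m\}$. Call $S$ *winning* if $F(1_S)=1$ and *losing* if $F(1_S)=0$. By induction on the expression, $F(z)\ge t$ if and only if $\{i:z_i\ge t\}$ is winning.

A *path* is a minimal winning set. A *cut* is a minimal set whose complement is losing. Every path meets every cut, and the preceding equivalence gives the identity of [11],
$$F(z)=\max_{\text{paths }P}\ \min_{i\in P}z_i=\min_{\text{cuts }C}\ \max_{i\in C}z_i.\tag{10}$$
Let $p$ and $q$ be the largest sizes of a path and of a cut. These numbers depend only on the function, and not on the way it is written.

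**Proposition 3.1.** *Let $F$ be a max–min expression, and let $U$ be the convex hull of the indicator vectors of its paths. Then*
$$H(z)=\big[\Phi_U(cz)+\tfrac12\ln(p/q)\big]/c\tag{11}$$
*is nonexpansive and $c$-smooth, and $|H-F|\le\ln(pq)/(2c)$.*

**Proof.** Paths are nonempty, so $0\notin U$ and Lemma 2.1 gives the first two assertions. Fix $z$ and let $R$ be the minimum in (3) at $y=cz$. By (10), there are a path $P$ on which $z_i\ge F(z)$ and a cut $C$ on which $z_i\le F(z)$.

The choice $u=1_P$ gives $R\le p\,e^{-cF(z)}$. Every $u\in U$ satisfies $\sum_{i\in C}u_i\ge1$, so the Cauchy–Schwarz inequality gives
$$1\le R\sum_{i\in C}e^{cz_i}\le Rq\,e^{cF(z)}.$$
Therefore $-\ln p\le\Phi_U(cz)-cF(z)\le\ln q$, which proves the bound. $\square$

There is also an approximation that costs no more to evaluate, up to a constant factor, than the expression itself. Let $N$ be the number of occurrences of variables in the expression. If $F=z_i$, put $H=z_i$. If $F$ is the maximum or minimum of expressions $F^j$, with $N_j$ occurrences and approximations $H^j$, put
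$$H=\pm\frac1c\ln\sum_j\sqrt{N_j/N}\;e^{\pm cH^j},\qquad N=\sum_jN_j,\tag{12}$$
with the upper signs for a maximum and the lower signs for a minimum. Nested sums of exponentials are standard [18, 23], and weights given by powers of subformula sizes occur in quantum algorithms for Boolean formulas [3]. The point of the next proposition is that curvature does not accumulate with depth.

**Proposition 3.2.** *For a max–min expression with $N$ occurrences of variables, the function (12) is nonexpansive and $c$-smooth, and $|H-F|\le(\ln N)/(2c)$.*

**Proof.** We use induction on the expression. The error bounds for the $H^j$ give
$$e^{\pm cF^j}\le\sqrt{N_j}\,e^{\pm cH^j}\le N_j\,e^{\pm cF^j}.$$
Summation yields $e^{\pm cF}\le\sqrt N\,e^{\pm cH}\le Ne^{\pm cF}$, which is the error bound for $H$.

Let $\pi$ be the probability vector proportional to $(\sqrt{N_j}\,e^{\pm cH^j})_j$. Then $\nabla H=\sum_j\pi_j\nabla H^j$, so $\nabla H$ is a probability vector and $H$ is nonexpansive.

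Fix $h,h'$ of maximum norm at most one, and put $a=\langle\nabla H,h\rangle$ and $b=\langle\nabla H,h'\rangle$. We claim that
$$|\langle h,\nabla^2H\,h'\rangle|\le c\,\big[1-\tfrac12(a^2+b^2)\big].\tag{13}$$
This is clear for a variable. In general, with $a_j,b_j$ defined in the same way from $H^j$,
$$\langle h,\nabla^2H\,h'\rangle=\sum_j\pi_j\langle h,\nabla^2H^jh'\rangle\pm c\sum_j\pi_j(a_j-a)(b_j-b).$$
The last sum is a covariance, so its absolute value is at most the average of the two variances, namely
$$\tfrac12\sum_j\pi_j(a_j^2+b_j^2)-\tfrac12(a^2+b^2).$$
Together with (13) for the $H^j$, this proves (13) for $H$, and (2) follows. $\square$

**Corollary 3.3.** *Let each $F_j$ in (1) be a max–min expression with parameters $p_j,q_j,N_j$, and approximate it by whichever of (11) and (12) has the smaller error bound. If $L$ is finite and $x_k$ minimizes the resulting function over $Q$, then*
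$$G(x_k)-G^*\le\frac1{c_k}\sum_{j=1}^dL_j\,\ln\min\{p_jq_j,\,N_j\}.$$

**Proof.** Repeat the proof of Proposition 2.3. The same set $M$ serves, because $p_jq_j\le m^2$. $\square$

A simple kink has $N=2$. For the problems of [5, Proposition 2.1] the bound is therefore $(L\ln2)/c_k$, with $L$ computed over a two-sided instead of a one-sided neighborhood.

### 4. Lower bounds on the error

We first show that the oscillation in (4) is actually lost in minimization.

**Proposition 4.1.** *Let $F$ be nonexpansive, let $H$ be continuously differentiable, and let $\eta<\operatorname{osc}(H-F)$. There is a problem (1) with $n=d=1$, $F_1=F$, $Q=[0,1]$, $f$ affine and $L=1$, for which replacing $F$ by $H$ produces a unique minimizer $\bar x$, and $G(\bar x)-G^*>\eta$.*

**Proof.** Choose $z,w$ and $\varepsilon>0$ with $(H-F)(z)-(H-F)(w)>\eta+\varepsilon$. Put
$$f(x)=z+x(w-z),\qquad g(x,t)=t-H(f(x))-\varepsilon x.$$
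The approximate objective is $-\varepsilon x$, so $\bar x=1$, while $G(1)-G(0)>\eta$. $\square$

The function $H$ is $c$-smooth exactly when $cH(\cdot/c)$ is 1-smooth. For a max–min expression, the infimum of the oscillation over $c$-smooth functions is therefore $\kappa(F)/c$, and it is enough to treat $c=1$.

Let $F$ be a max–min expression. A *critical pair* is a pair $e=(S,T)$ such that $S$ is winning, $T$ is losing, and $T=S\setminus\{i\}$ for some index $i$. Define
$$\lambda(F)=\max\sum_{(S,T)\text{ critical}}u_Sv_T,\tag{14}$$
where $u$ and $v$ range over nonnegative vectors of Euclidean length one, indexed by the winning and the losing sets respectively. This is the spectral sensitivity [1] of the Boolean function underlying $F$. It also occurs in Koutsoupias' form [16] of Khrapchenko's bound on formula size.

Our argument uses two familiar ideas. One is to test a function along a random walk, as in lower bounds for prediction [7] (see also [21]). The other is that one displaced coordinate is hard to detect among many Gaussian ones [8]. We apply them from the winning and the losing side at once, so that the two costs add. In the next two lemmas, $H$ is 1-smooth and $0\le H-F\le\delta$, and we write $B=1+\sqrt{2\delta}$.

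**Lemma 4.2.** *We have $\|\nabla H\|_1\le B$ everywhere. If $\xi$ has independent $N(0,t)$ coordinates on some set $J$ and vanishes off $J$, then*
$$|\mathbf EH(z+\xi)-H(z)|\le t/2\quad\text{for all }z.\tag{15}$$

**Proof.** By (2),
$$|H(z+h)-H(z)-\langle\nabla H(z),h\rangle|\le\tfrac12\|h\|^2.\tag{16}$$
For $\|h\|=1$ and $\tau>0$ we have $H(z+\tau h)-H(z)\le\tau+\delta$. Hence $\langle\nabla H(z),h\rangle\le1+\delta/\tau+\tau/2$, and the infimum over $\tau$ is $B$.

Next, start at $z$ and take $K$ independent steps, each having independent coordinates $\pm\sqrt{t/K}$ with equal probabilities on $J$, and zero coordinates elsewhere. By (16), each step changes the expected value of $H$ by at most $t/(2K)$. Let $K\to\infty$ and apply the central limit theorem. The expectations converge because $H$ is Lipschitz and the second moments are bounded. $\square$

**Lemma 4.3.** *Let $r,s\ge0$ and put $A(r)=\sqrt{4\pi r}\,e^r$. There are numbers $\alpha_e,\beta_e\ge0$, indexed by the critical pairs, such that*
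$$\sum_{e=(S,\cdot)}\alpha_e\le B\ \text{ for every }S,\qquad\sum_{e=(\cdot,T)}\beta_e\le B\ \text{ for every }T,\tag{17}$$
$$r+s-\delta\le A(r)\,\alpha_e+A(s)\,\beta_e\quad\text{for every }e.\tag{18}$$

**Proof.** Suppose first that $r,s>0$. Let $X$ be normal with mean $2r$ and variance $2r$, and let $Y$ be normal with mean $-2s$ and variance $2s$. Their densities $\varphi$ and $\chi$ satisfy $\varphi(0)=1/A(r)$ and $\chi(0)=1/A(s)$. For any set $J$, let $Z^J$ have independent coordinates, distributed as $X$ on $J$ and as $Y$ off $J$.

If $S$ is winning, then $F(z)\ge2r$ whenever $z_i=2r$ on $S$. Condition on the coordinates of $Z^S$ outside $S$ and apply (15) with $t=2r$. This gives $\mathbf EH(Z^S)\ge r$.

If $T$ is losing, then $F(z)\le-2s$ whenever $z_i=-2s$ off $T$. Conditioning on the coordinates in $T$ gives in the same way $\mathbf EH(Z^T)\le\delta-s$.

Let $e=(S,T)$ be critical, with $T=S\setminus\{i\}$. The laws of $Z^S$ and $Z^T$ differ only in coordinate $i$. Let $\psi_e(t)$ be the expected value of $H$ when that coordinate is set to $t$ and the others follow their common law. Then $\psi_e'$ is the corresponding expected value of $\partial_iH$. Define
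$$\alpha_e=\int|\psi_e'|\,\varphi\le\mathbf E|\partial_iH(Z^S)|,\qquad\beta_e=\int|\psi_e'|\,\chi\le\mathbf E|\partial_iH(Z^T)|.$$
Distinct pairs with the same $S$, or with the same $T$, have distinct indices $i$. Thus (17) follows from $\|\nabla H\|_1\le B$.

By the estimates above and Fubini's theorem,
$$r+s-\delta\le\mathbf E\psi_e(X)-\mathbf E\psi_e(Y)=\int\psi_e'(t)W(t)\,dt,$$
where $W(t)=\mathbf P(X>t)-\mathbf P(Y>t)$. To obtain (18), it remains to check that
$$|W|\le A(r)\varphi+A(s)\chi.\tag{19}$$
We have $A(r)\varphi\ge1$ on $[0,2r]$ and $A(s)\chi\ge1$ on $[-2s,0]$, so (19) holds on these intervals. For a normal law of variance $\sigma^2$, the tail starting at $t$ and directed away from the mean has mass at most $\sqrt{\pi\sigma^2/2}$ times the density at $t$. Applying this to the two upper tails when $t\ge2r$, and to the two lower tails when $t\le-2s$, gives
$$|W(t)|\le\sqrt{\pi r}\,\varphi(t)+\sqrt{\pi s}\,\chi(t).$$
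This proves (19).

If $r=0$ or $s=0$, take a limit of positive values. The finitely many numbers $\alpha_e,\beta_e$ lie in $[0,B]$, so they converge along a subsequence, and (17) and (18) persist. $\square$

**Proposition 4.4.** *Let $F$ be a max–min expression and let $0\le\ell\le2\ln\lambda(F)$. Then*
$$\kappa(F)\ \ge\ \rho(\ell):=\ell-4\ln(\ell+2)-8.\tag{20}$$

**Proof.** Let $H$ be 1-smooth with $\delta=\operatorname{osc}(H-F)$ finite. After adding a constant, we may assume $0\le H-F\le\delta$. Let $\nu=\lceil\delta\rceil+1$. For $j=0,\dots,\nu$, Lemma 4.3 with $r=j$ and $s=\nu-j$ provides numbers $\alpha_e^j,\beta_e^j$ satisfying (17) and
$$1\le A(j)\,\alpha_e^j+A(\nu-j)\,\beta_e^j.\tag{21}$$

Let $u,v$ attain the maximum in (14), and consider a critical pair $e=(S,T)$ with $u_Sv_T>0$. Choose $j\in\{0,\dots,\nu\}$ nearest to $\theta=\nu/2+\ln(u_S/v_T)$, and put $\Gamma=\sqrt{4\pi\nu}\,e^{(\nu+1)/2}$.

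If $j\ge1$, then $j\le\theta+\frac12$, and so $A(j)\,u_Sv_T\le\Gamma u_S^2$. If $j\le\nu-1$, then $j\ge\theta-\frac12$, and so $A(\nu-j)\,u_Sv_T\le\Gamma v_T^2$. Since $A(0)=0$, multiplying (21) by $u_Sv_T$ gives in all cases
$$u_Sv_T\le\Gamma\Big(u_S^2\sum_{j=1}^{\nu}\alpha_e^j+v_T^2\sum_{j=0}^{\nu-1}\beta_e^j\Big).$$
This also holds when $u_Sv_T=0$. Summing over the critical pairs and using (17), we find $\lambda(F)\le2\nu B\,\Gamma$.

Now $\nu\le\delta+2$, and $B^2\le\frac52(\delta+2)$ by the Cauchy–Schwarz inequality. Hence
$$\lambda(F)^2\le16\pi\nu^3B^2e^{\nu+1}\le40\pi e^3(\delta+2)^4e^\delta\le(\delta+2)^4e^{\delta+8}.$$
Thus $\ell\le\delta+4\ln(\delta+2)+8$. If $\delta<\ell$, this implies $\delta\ge\rho(\ell)$. If $\delta\ge\ell$, that inequality is immediate. $\square$

**Corollary 4.5.** *If $F$ is the $p$th largest of $m$ variables and $\ell=\ln[p(m-p+1)]$, then $\rho(\ell)\le\kappa(F)\le\ell$.*

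**Proof.** The paths are the sets of size $p$ and the cuts are the sets of size $q=m-p+1$, so Proposition 3.1 gives the upper bound. In (14), take $u$ uniform on the sets of size $p$ and $v$ uniform on those of size $p-1$. There are $p\binom mp=q\binom m{p-1}$ critical pairs, so $\lambda(F)^2\ge pq$. $\square$

**Corollary 4.6.** *For $m\ge2$,*
$$\rho\big(2\ln(m/2)\big)\le\sup\{\kappa(F):\ F\text{ nonexpansive on }\mathbf R^m\}\le2\ln(2m).$$
*Moreover, for every $c$-smooth approximation of the median there is a problem (1), with $L=1$, on which the loss is at least $[2\ln m-O(\ln\ln m)]/c$ as $m\to\infty$.*

**Proof.** For $p=\lceil m/2\rceil$ we have $\lambda(F)^2\ge p(m-p+1)\ge m^2/4$. Apply Propositions 4.4, 2.2 and 4.1. $\square$

This proves (5), and shows that the coefficient 2 in (9) cannot be reduced.

**Corollary 4.7.** *If each of the $N$ variables of a max–min expression $F$ occurs exactly once, then $\rho(\ln N)\le\kappa(F)\le\ln N$.*

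**Proof.** The upper bound is Proposition 3.2. For the lower bound we verify the known inequality $\lambda(F)^2\ge N$ (see [1]) by induction. It is clear for one variable, and all operations may be taken to be binary.

Let $F=\max\{F^1,F^2\}$ on disjoint sets of variables, and let $(u^j,v^j)$ attain $\lambda_j=\lambda(F^j)$. Take
$$v=v^1\otimes v^2,\qquad u=\frac{\lambda_1\,u^1\otimes v^2+\lambda_2\,v^1\otimes u^2}{\sqrt{\lambda_1^2+\lambda_2^2}}.$$
The two terms of $u$ have disjoint supports, so $u$ and $v$ are admissible in (14). They give $\lambda(F)^2\ge\lambda_1^2+\lambda_2^2$. For a minimum, interchange the roles of winning and losing sets. $\square$

**Corollary 4.8.** *For every max–min expression, $\rho\big(\tfrac12\ln(pq)\big)\le\kappa(F)\le\ln(pq)$.*

**Proof.** A path of size $p$ belongs to $p$ critical pairs, and the complement of a cut of size $q$ belongs to $q$ of them. In (14), concentrate one vector on such a set and take the other uniform on its partners. This gives $\lambda(F)^2\ge\max\{p,q\}\ge\sqrt{pq}$. Apply Propositions 4.4 and 3.1. $\square$

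We have not closed the factor of two in Corollary 4.8, and we do not know whether the term $\ln\ln m$ in (5) is really present.

### 5. Computational aspects

Formula (12) is evaluated in one pass through the expression. Formula (7) requires a projection on a set generated by the whole graph of $F$, and we make no claim of efficiency for it. Formula (11) is a convex quadratic program, whose solution also gives the gradient by Lemma 2.1. In the following two cases it is easily solved, although the number of paths may be exponential.

*Example 1.* Let $F$ be the $p$th largest of $m$ numbers, as in quantile minimization. Then $U=\{u\in[0,1]^m:\sum_iu_i=p\}$. By the Kuhn–Tucker conditions, the minimizer is
$$u_i=\min\{1,\ \tau e^{cz_i}\},$$
where $\tau>0$ is chosen so that $\sum_iu_i=p$. It can be found by sorting the $z_i$. The loss is at most $L\ln[p(m-p+1)]/c$, which is asymptotically best possible by Corollary 4.5.

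*Example 2.* Let the $z_i$ be the capacities of the edges of a connected undirected graph, and let $F(z)$ be the capacity of the widest path between two given nodes. The minimum in (3) at $y=cz$ is then the effective resistance between these nodes when edge $i$ has conductance $e^{cz_i}$ [2, 10]. Thus (11) and its gradient are obtained by solving one linear system.

For the complete graph on $K$ nodes, $p=K-1$ and $q=\lfloor K^2/4\rfloor$, so the loss is at most $3L(\ln K)/c$. On the other hand, every max–min expression for this function has $N\ge K^{\Omega(\ln K)}$ [15]. The bound of Proposition 3.2 is therefore of order at least $(\ln K)^2/c$, however the expression is arranged.
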